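# Private PAC-Bayes priors via Hölder's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes bound remains valid, at a small cost, when its prior is learned from the training sample by an $\epsilon$-differentially private mechanism (Dziugaite and Roy, 2018). The existing proofs pass through approximate max-information. We give a short, self-contained proof that avoids it. The probability of any output event, viewed as a function of the sample, satisfies a reverse Hölder inequality, and the theorem then follows from the ordinary Hölder inequality. We also prove the required exponential moment bound by one integral in place of Stirling's formula. The argument covers arbitrary measurable data spaces and all sample sizes. Its conclusion is strictly tighter than the original bound and equals Maurer's bound when $\epsilon=0$.

## 1 Introduction

A PAC-Bayes bound charges a randomized predictor $Q$ for its divergence from a prior $P$. One would like to reduce this charge by fitting $P$ to the data, but the classical theorem requires $P$ to be independent of the sample. Dziugaite and Roy (2018) showed that differential privacy can substitute for independence. Their main result is the following, in notation recalled in Sections 3 and 4.

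**Theorem 1.1** (Dziugaite and Roy, 2018, Thms. 4.2 and B.1). *Let the loss take values in $[0,1]$, let $S\sim\mathcal D^m$, and let the prior $\mathscr P(S)$ be chosen by an $\epsilon$-differentially private mechanism. For $0<\beta<\delta<1$, with probability at least $1-\delta$, every $Q$ satisfies*

$$
\mathrm{kl}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{2\sqrt m}{\delta-\beta}}{m}+\frac{\epsilon^2}{2}+\epsilon\sqrt{\frac{\ln(2/\beta)}{2m}}. \tag{1.1}
$$

Their Theorem 4.2 is the case $\beta=\delta/2$.

The original derivation is brief because it quotes two substantial results. The first is the PAC-Bayes theorem of Maurer (2004), which uses Stirling's formula and a Riemann sum estimate. The second is the max-information theorem of Dwork et al. (2015b, Thm. 20). Its proof applies McDiarmid's inequality to a log likelihood ratio, cuts the tail into infinitely many layers, changes measure on each layer, and sums. The resulting tail bound is converted into a bound on approximate max-information. Finally, the failure probability is divided between the two quoted results.

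We show that no tail bound on the likelihood ratio is needed. Privacy says that the probability $g(s)$ of an output event changes by a factor of at most $e^\epsilon$ when one example changes. This property survives averaging over an example. Averaging over the examples one at a time therefore bounds $\|g\|_t$ by a multiple of $\|g\|_1$. Hölder's inequality then transfers the usual PAC-Bayes failure event from an independent sample to the training sample.

McDiarmid's inequality, the layer decomposition, max-information, and the division of $\delta$ all drop out. The privacy argument needs neither densities nor conditional laws of the sample given the output. We quote no theorem about privacy, concentration, or PAC-Bayes: Appendices A–C prove Theorem 4.2, a stronger form of Theorem 1.1, from the definitions.

## 2 Other Related Work

Later treatments of private priors, by Rivasplata et al. (2020) and Banerjee and Montúfar (2021), also use max-information. The closest result is due to Lampert, Cairney-Leeming, and Zakerinia (2026, Thms. 1 and 5). They sharpen the max-information theorem and extend it to approximate privacy. For pure privacy, their two theorems give our bound (4.1) with $\delta/2$ in place of $\delta$ on the right-hand side. In particular, the coefficient $1/8$ is already theirs. Their route keeps the intermediate max-information theorem and its separate failure probability, both of which we remove. This comparison concerns their statements and how they are combined, not the details of their proofs.

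Our individual steps have precedents.

- The case $m=1$ of Lemma 3.2 is the Rényi divergence bound for bounded-range mechanisms of Cesar and Rogers (2021). We prove it by the variance calculation familiar from Hoeffding's lemma (Hoeffding, 1963).
- Milman (2020) studies reverse Hölder inequalities for log-Lipschitz functions in general. Rogers et al. (2016) use the fact that privacy survives averaging over independent examples.
- Transferring an event between measures by Hölder's inequality is standard; see Mironov (2017) and Esposito, Gastpar, and Issa (2021). Dwork et al. (2015a) prove a precursor of Lemma 3.3, in which a failure probability $\gamma$ becomes $3\sqrt\gamma$ for small enough $\epsilon$.
- Lemma 4.1 is known (Maurer, 2004, states the moment bound for $m\ge8$). Its change of measure and its reduction to Bernoulli losses are the usual ones. The integral that replaces Stirling's formula is the Fisher information integral appearing in the asymptotics of Rissanen (1996).

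The contribution is a direct proof of Theorem 1.1 from these elementary steps.

## 3 Preliminaries

Fix $m\ge1$, a probability measure $\mathcal D$ on a measurable space $Z$, and a measurable loss $\ell:\mathbb R^p\times Z\to[0,1]$. Throughout, $S\sim\mathcal D^m$. We write $Q[f]$ for $\int f\,dQ$. The risk and the empirical risk on $s=(z_1,\dots,z_m)$ are

$$
L_{\mathcal D}(w)=\mathcal D[\ell(w,\cdot)],\qquad \hat L_s(w)=\frac1m\sum_{i=1}^m\ell(w,z_i).
$$

For $Q$ in the space $\mathcal M_1(\mathbb R^p)$ of probability measures, put $L_{\mathcal D}(Q)=Q[L_{\mathcal D}]$ and $\hat L_s(Q)=Q[\hat L_s]$.

The space $\mathcal M_1(\mathbb R^p)$ carries the usual $\sigma$-algebra, generated by the maps $P\mapsto P(A)$. Thus $(s,P)\mapsto P[h(s,\cdot)]$ is jointly measurable for every measurable $h\ge0$.

### 3.1 Differential privacy

A randomized algorithm $\mathscr A:Z^m\rightsquigarrow T$ is a probability kernel into a measurable space $T$.

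**Definition 3.1.** A measurable function $g:Z^m\to[0,1]$ is *$\epsilon$-log-Lipschitz* if $g(s)\le e^\epsilon g(s')$ whenever $s$ and $s'$ differ in one coordinate. The algorithm $\mathscr A$ is *$\epsilon$-differentially private* if $s\mapsto\mathbb P\{\mathscr A(s)\in E\}$ is $\epsilon$-log-Lipschitz for every measurable $E\subseteq T$.

From now on, put

$$
c=\epsilon\sqrt{m/8},\qquad \|g\|_t=\big(\mathbb E[g(S)^t]\big)^{1/t}.
$$

**Lemma 3.2** (Reverse Hölder). *If $g$ is $\epsilon$-log-Lipschitz and $t\ge1$, then $\|g\|_t\le e^{(t-1)c^2}\|g\|_1$.*

It follows that an event which is rare on a fresh sample is still rare on the sample the algorithm has seen.

**Lemma 3.3** (Transfer). *Let $\mathscr A$ be $\epsilon$-differentially private, let $W=\mathscr A(S)$, and let $S'\sim\mathcal D^m$ be independent of $W$. For every measurable $B\subseteq Z^m\times T$ and every $x>0$,*

$$
\mathbb P\{(S',W)\in B\}\le e^{-(x+c)^2}\quad\Longrightarrow\quad \mathbb P\{(S,W)\in B\}\le e^{-x^2}.
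$$

Both lemmas are proved in Appendix A.

## 4 PAC-Bayes bounds

Let $\mathrm{KL}(Q\|P)=Q[\ln\frac{dQ}{dP}]$ when $Q\ll P$, and let it be infinite otherwise. For Bernoulli laws with means $q$ and $u$, this is

$$
\mathrm{kl}(q\|u)=q\ln\frac qu+(1-q)\ln\frac{1-q}{1-u},
$$

a jointly convex function on $[0,1]^2$ with the usual boundary conventions.

All posteriors can be handled at once through the quantity

$$
F(s,P)=\int \exp\Big(m\,\mathrm{kl}\big(\hat L_s(w)\,\|\,L_{\mathcal D}(w)\big)\Big)\,P(dw)\in[1,\infty].
$$

**Lemma 4.1.** *Let $P\in\mathcal M_1(\mathbb R^p)$ be fixed.*

*(i) For all $s$ and $Q$, $\;m\,\mathrm{kl}\big(\hat L_s(Q)\|L_{\mathcal D}(Q)\big)\le\mathrm{KL}(Q\|P)+\ln F(s,P)$.*

*(ii) $\mathbb E\,F(S,P)\le2\sqrt m$.*

Privacy plays no part in this lemma. Appendix B proves it, so that the classical half of the argument is also complete.

### 4.1 Data-dependent priors

Part (i) is deterministic, so it applies however the prior is chosen. It remains to show that $F(S,\mathscr P(S))$ is seldom large. Part (ii) and Markov's inequality give this on a fresh sample, and Lemma 3.3 carries it over to $S$.

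**Theorem 4.2** (Private priors). *Let $\mathscr P:Z^m\rightsquigarrow\mathcal M_1(\mathbb R^p)$ be $\epsilon$-differentially private and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the mechanism, every $Q\in\mathcal M_1(\mathbb R^p)$ satisfies*

$$
\mathrm{kl}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{2\sqrt m}{\delta}}{m}+\frac{\epsilon^2}{8}+\epsilon\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{4.1}
$$

The proof is in Appendix C. For $0<\beta<\delta$, we have $1/\delta<1/(\delta-\beta)$ and $1/\delta<2/\beta$. Each term on the right of (4.1) is therefore at most its counterpart in (1.1), and Theorem 1.1 follows for every $\beta$.

## A Proofs for Section 3.1

**Proof of Lemma 3.2.** If $g$ vanishes at one point, it vanishes everywhere, so assume $g>0$. We prove by induction on $m$ that

$$
\mathbb E[g^t]\le e^{m\,t(t-1)\epsilon^2/8}\,(\mathbb E g)^t. \tag{A.1}
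$$

For $m=1$, the values of $\ln g$ lie in an interval of length $\epsilon$. Put $\phi(t)=\ln\mathbb E[g^t]$. Then $\phi''(t)$ is the variance of $\ln g$ under the probability measure proportional to $g^t\,d\mathcal D$, so $\phi''(t)\le\epsilon^2/4$. Hence

$$
t\longmapsto \phi(t)-t\phi(1)-t(t-1)\epsilon^2/8
$$

is concave. It vanishes at $0$ and $1$, so it is nonpositive for $t\ge1$. This is (A.1).

For $m>1$, let $\bar g$ be the average of $g$ over its last coordinate. Applying the case $m=1$ in that coordinate and integrating over the others gives

$$
\mathbb E[g^t]\le e^{t(t-1)\epsilon^2/8}\,\mathbb E[\bar g^{\,t}].
$$

The function $\bar g$ is $\epsilon$-log-Lipschitz on $Z^{m-1}$, as one sees by averaging the defining inequality, and $\mathbb E\bar g=\mathbb Eg$. The induction hypothesis now gives (A.1). Taking $t$-th roots proves the lemma. $\square$

**Proof of Lemma 3.3.** If $\epsilon=0$, then $W$ is independent of $S$ and there is nothing to prove. Otherwise put $t=1+x/c$. We claim that

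$$
\mathbb P\{(S,W)\in B\}\le e^{(t-1)c^2}\,\mathbb P\{(S',W)\in B\}^{1-1/t}. \tag{A.2}
$$

This suffices: under the hypothesis, the right-hand side is at most $e^{xc-x(x+c)}=e^{-x^2}$.

Inequality (A.2) is preserved under increasing and decreasing limits of $B$. By the monotone class theorem, we may assume that $B$ is a finite union of measurable rectangles. Write $B=\bigcup_j A_j\times T_j$, where the $T_j$ form a finite measurable partition of $T$.

The functions $g_j(s)=\mathbb P\{\mathscr A(s)\in T_j\}$ are $\epsilon$-log-Lipschitz, and their means $\pi_j=\mathbb P\{W\in T_j\}$ sum to one. By Hölder's inequality, Lemma 3.2, and concavity of $u\mapsto u^{1-1/t}$, in that order,

$$
\begin{aligned}
\mathbb P\{(S,W)\in B\}=\sum_j\mathbb E[g_j\mathbf 1_{A_j}]
&\le\sum_j\|g_j\|_t\,\mathcal D^m(A_j)^{1-1/t}\\
&\le e^{(t-1)c^2}\sum_j\pi_j\,\mathcal D^m(A_j)^{1-1/t}\\
&\le e^{(t-1)c^2}\Big(\sum_j\pi_j\,\mathcal D^m(A_j)\Big)^{1-1/t}.
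\end{aligned}
$$

The last sum is $\mathbb P\{(S',W)\in B\}$. $\square$

## B Proof of Lemma 4.1

**(i)** Assume the right-hand side is finite. Put $r=dQ/dP$ and $f(w)=m\,\mathrm{kl}(\hat L_s(w)\|L_{\mathcal D}(w))$. By convexity of $\mathrm{kl}$, the left-hand side is at most $Q[f]$. By Jensen's inequality,

$$
Q[f]-\mathrm{KL}(Q\|P)=Q[\ln(e^f/r)]\le\ln Q[e^f/r]\le\ln P[e^f]=\ln F(s,P).
$$

**(ii)** By Tonelli's theorem, it suffices to bound $\mathbb E\exp\big(m\,\mathrm{kl}(\hat L_S(w)\|\mu)\big)$ for fixed $w$, where $\mu=L_{\mathcal D}(w)$. This expectation is $1$ if $\mu\in\{0,1\}$, so assume $0<\mu<1$.

Given $S$, toss independent coins with biases $\ell(w,z_i)$, and let $K$ count the heads. Then $K$ is binomial with parameters $(m,\mu)$, and $\mathbb E[K/m\mid S]=\hat L_S(w)$. Write $b_k(u)=\binom mk u^k(1-u)^{m-k}$. Since $q\mapsto e^{m\,\mathrm{kl}(q\|\mu)}$ is convex,

$$
\mathbb E\,e^{m\,\mathrm{kl}(\hat L_S(w)\|\mu)}\le\sum_{k=0}^m b_k(\mu)\,e^{m\,\mathrm{kl}(k/m\|\mu)}=\sum_{k=0}^m b_k(k/m)=:\xi_m .
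$$

On $(0,1)$ we have $b_k'(u)=b_k(u)\frac{k-mu}{u(1-u)}$. Thus $b_k$ increases up to $k/m$ and then decreases, so

$$
\int_0^1|b_k'(u)|\,du=2b_k(k/m)-b_k(0)-b_k(1).
$$

Sum over $k$, and bound the mean absolute deviation of a binomial by its standard deviation $\sqrt{mu(1-u)}$:

$$
2\xi_m-2=\int_0^1\frac{\sum_k b_k(u)\,|k-mu|}{u(1-u)}\,du\le\int_0^1\sqrt{\frac{m}{u(1-u)}}\,du=\pi\sqrt m .
$$

Hence $\xi_m\le1+\frac\pi2\sqrt m$, which is at most $2\sqrt m$ for $m\ge6$. For $m=1,\dots,5$, the values of $\xi_m$ are $2,\ \frac52,\ \frac{26}9,\ \frac{103}{32},\ \frac{2194}{625}$, each at most $2\sqrt m$. $\square$

## C Proof of Theorem 4.2

Put $x=\sqrt{\ln(1/\delta)}$ and

$$
B=\big\{(s,P):F(s,P)>2\sqrt m\,e^{(x+c)^2}\big\}.
$$

Let $S'\sim\mathcal D^m$ be independent of $\mathscr P(S)$. Conditioning on $\mathscr P(S)$, Lemma 4.1(ii) and Markov's inequality give

$$
\mathbb P\{(S',\mathscr P(S))\in B\}\le e^{-(x+c)^2}.
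$$

By Lemma 3.3, $\mathbb P\{(S,\mathscr P(S))\in B\}\le e^{-x^2}=\delta$. Outside this event, Lemma 4.1(i) gives, for every $Q$,

$$
m\,\mathrm{kl}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\mathrm{KL}(Q\|\mathscr P(S))+\ln(2\sqrt m)+(x+c)^2 .
$$

Finally,

$$
(x+c)^2=\ln\frac1\delta+\frac{m\epsilon^2}{8}+\epsilon\sqrt{\frac{m\ln(1/\delta)}2},
$$

and dividing by $m$ gives (4.1). $\square$
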